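# Learning Boolean Circuits from Local Correlations: Tight Bounds on Steps and Wiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Malach and Shalev-Shwartz proved that layerwise gradient descent learns a tree-structured Boolean circuit on $n$ inputs when its gates are correlated with the label and satisfy a local conditional independence condition. Their algorithm runs in $\log n$ consecutive phases, on a network wired exactly like the target. We determine how far each of these requirements can be relaxed, for all algorithms that see the data through noisy gradients or statistical queries. With $r$ gradient steps, the necessary and sufficient model size is $\exp(\Theta(n^{1/r}))$, up to polynomial factors. Hence polynomial-size models need $(1+o(1))\log n/\log\log n$ steps. If $k$ unknown pairs of adjacent inputs are swapped, the cost is $(n/k)^{\Theta(k)}$, however many steps are allowed. Both lower bounds apply already to reaching 51% accuracy. In contrast, the product and generative distributions studied in the original paper can be learned in one step.

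## 1. Introduction and Motivation

Neural networks are hard to train in the worst case. One way to explain their practical success is to find properties of the data that make training easy. Malach and Shalev-Shwartz (2019) proposed such a property for targets computed by a binary tree of Boolean gates. Their *local correlation assumption* (LCA) asks that every relevant gate be correlated with the label. Together with a local conditional independence condition, it lets gradient descent recover the circuit one layer at a time, in a network whose connections copy those of the circuit.

To see what might be improved, consider a parity of a few biased, independent bits. Each relevant bit has non-zero covariance with the label, and no other bit does. A single gradient evaluation therefore identifies the target, and the learner needs neither the layers nor the tree. In fact, one evaluation suffices for all the explicit distributions that their theorems cover (Proposition 5). It is natural to suspect that the consecutive phases and the matched architecture are only conveniences of the analysis.

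We show that under the hypotheses of their general theorem both are needed, and we find the cost of relaxing each.

- **Steps.** A learner that takes $r$ gradient steps needs size $\exp(\Omega(n^{1/r}))/\mathrm{poly}(n)$, whatever its architecture, loss and update rule. An algorithm matches this bound. So at polynomial size, the $\log n$ phases can be compressed by a factor of $\log\log n$ and no more.
- **Wiring.** If the learner's picture of the tree is wrong by $k$ swaps of adjacent inputs, learning costs $(n/k)^{\Theta(k)}$. Any unbounded number of swaps destroys efficient learnability, although no input moves by more than one position.

Lower bounds for gradient methods usually exploit a lack of correlation. Here every gate must be correlated with the label. Moreover, conditional independence ties the correlation of each node to that of its parent, so changing a gate near the root normally changes the statistics of the inputs beneath it. Our main construction satisfies these constraints exactly, while hiding the upper gates from any learner that has not yet found the lower ones.

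## 2. Related Work

**Hierarchical learning.** Layerwise training provably learns staircase functions (Abbe et al., 2021) and random hierarchy models (Ren et al., 2026a). Lower bounds in this area typically restrict the learner. Mossel (2016) treats algorithms limited to low-order moments. Ren et al. (2026b) treat constant-depth networks with regular activations and bounded spectral norms. Li and Mossel (2025) derive hardness for hierarchical functions from noise sensitivity. Our step bound allows any architecture and statistics of any order, and it concerns a class that layerwise training learns efficiently.

**Rounds of statistical queries.** Noisy gradients are statistical queries (Kearns, 1998; Feldman et al., 2017). The closest predecessor of our step bound is the masked parity class of Kasiviswanathan et al. (2011), which is easy with two rounds of queries and exponentially hard with one. We borrow and iterate their idea that one round reveals a key needed by the next. Daniely and Feldman (2019) and Dagan and Feldman (2020) prove one-round lower bounds for linear separators. These constructions do not address LCA or conditional independence. We know of no earlier step lower bound for the class studied here, even for one step.

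**The role of the architecture.** Symmetry arguments separate fully-connected networks from structured learners (Li et al., 2021; Malach and Shalev-Shwartz, 2021; Abbe and Boix-Adserà, 2022). Our wiring bound measures the cost of a small, local error in the architecture, on data satisfying LCA. Its last step is the orthogonality argument of Blum et al. (1994).

**Learning read-once formulas.** Goldman et al. (1993) and Schapire (1994) reconstruct read-once formulas from low-order statistics under product distributions. Proposition 5 follows their approach.

## 3. Problem Setting

Let $n=2^d$. A *tree circuit* is a complete binary tree whose leaves are $x_1,\dots,x_n\in\{\pm1\}$, in this order. Each internal node $v$, called a *gate*, applies a function $\gamma_v:\{\pm1\}^2\to\{\pm1\}$ to its children. We write $z_v=z_v(x)$ for the value of node $v$, and call the pair of values of its children the *pattern* at $v$. The root has depth zero and its value is the label $y$. Put $c_v=\mathbb E[yz_v]$.

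A node is *influencing* if the output depends on it when the nodes of its level are treated as free inputs. As in Malach and Shalev-Shwartz (2019), we assume that $\mathbb E[y]\ge0$ and that non-influencing gates are the constant $1$. The following class collects the hypotheses of their general theorem.

**Definition.** $\mathcal P_n(\Delta,\epsilon)$ is the set of distributions of $(x,y)$, labeled by some tree circuit, with these properties.

1. Every non-root node $v$ either satisfies $|c_v|>\mathbb E[y]+\Delta$, or is non-influencing and independent of $y$.
2. At every gate $v$, the pattern is independent of $y$ given $z_v$.
3. At every gate, each pattern has probability zero or at least $\epsilon$.

Their theorem states that layerwise gradient descent reaches zero error on this class, with high probability, in time polynomial in $n$, $1/\Delta$ and $1/\epsilon$.

**Definition.** Let $r,q\ge1$ and $0<\tau\le1$. An *$(r,q,\tau)$-learner* is a randomized, computationally unbounded algorithm that works in $r$ steps. In each step it submits a list of queries $\phi:\{\pm1\}^n\times\{\pm1\}\to[-1,1]$ and then receives an estimate of each $\mathbb E[\phi(x,y)]$. It makes at most $q$ queries in total and outputs $h:\{\pm1\}^n\to\{\pm1\}$.

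We consider two oracles. The *tolerance oracle* adds arbitrary errors of magnitude at most $\tau$. The *Gaussian oracle* adds independent $N(0,\tau^2)$ errors. A learner has *advantage* $\alpha$ on a class if its expected error is at most $\frac12-\alpha$ for every distribution in the class and every permitted behavior of the oracle.

For example, take any model with $P$ parameters whose per-example partial derivatives lie in, or are clipped to, $[-1,1]$. Then $r$ steps of noisy population gradient descent form an $(r,rP,\tau)$-learner.

Our lower bounds hold for both oracles. Upper bounds are stated for the tolerance oracle. They hold for the Gaussian oracle with probability $1-1/n$ after dividing $\tau$ by $O(\sqrt{\log(qn)})$. Logarithms are to base two, and constants in $O(\cdot)$ are absolute.

## 4. Main Results

Our main result bounds the size of any learner in terms of its number of steps.

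**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n=2^d$, $r\ge1$ and $\alpha\in(0,\frac12)$, every $(r,q,\tau)$-learner with advantage $\alpha$ on $\mathcal P_n(n^{-3},\frac1{20})$ satisfies*
$$\frac q\tau\ \ge\ \frac{\alpha}{2n}\exp\!\big(c\,(\alpha n)^{1/r}\big).$$

For constant $\alpha$, the exponent is optimal up to a constant factor, for all $r$ simultaneously.

**Theorem 2.** *For every $r\ge1$ there is an $(r,\ 4n\,2^{8n^{1/r}},\ \epsilon\Delta/5)$-learner with zero error on $\mathcal P_n(\Delta,\epsilon)$.*

This learner only asks queries $y\psi(x)$, where $\psi$ is a circuit of size $O(n)$. Each of its steps is therefore one hinge-loss gradient, taken with respect to zero-initialized output weights on the features $\psi$. Combining the two theorems gives the following.

**Corollary 3.** *Fix $\alpha\in(0,\frac12)$. The number of steps necessary and sufficient for advantage $\alpha$ on $\mathcal P_n(n^{-3},\frac1{20})$, with $q$ and $1/\tau$ polynomial in $n$, is $(1+o(1))\log n/\log\log n$.*

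All proofs are in the appendix. The idea for Theorem 1 is to cut the tree into $r+1$ stages. Each of the lower $r$ stages takes parities of about $n^{1/r}$ small *switches*, and each switch is secretly an AND of ORs or an OR of ANDs. A query chosen without knowing the switches of stage $t$ cannot correlate with their parities. Its answer therefore barely changes if we disconnect the data below stage $t$ from everything above. Consequently, step $t$ reveals essentially nothing about stages above $t$.

For this to work, the correlations that Property 2 forces on the lower stages must not depend on the upper switches. We arrange that both types of switch pass exactly $7/12$ of their correlation to each input.

### 4.1 The Wiring is Necessary

Let $\mathcal P_n^k(\Delta,\epsilon)$ consist of the distributions obtained from a member of $\mathcal P_n(\Delta,\epsilon)$ by swapping at most $k$ disjoint pairs of adjacent input coordinates. A learner that is told the swaps can still run the layerwise algorithm.

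**Theorem 4.** *There is an absolute constant $c>0$ such that, for $\alpha\in(0,\frac12)$ and $1/(c\alpha)\le k\le n/8$, every $(r,q,\tau)$-learner with advantage $\alpha$ on $\mathcal P_n^k(n^{-3},\frac1{20})$ satisfies*
$$\frac q\tau\ \ge\ \frac\alpha9\Big(\frac nk\Big)^{c\alpha k},$$
*regardless of $r$. Conversely, $5n(en/k)^k$ queries of tolerance $\tau\le\epsilon\Delta/5$ suffice for error at most $\tau$ on $\mathcal P_n^k(\Delta,\epsilon)$.*

The hard instances are coordinate permutations of one distribution. Gradient descent with Gaussian noise on a fully-connected network, with i.i.d. initial first-layer weights, has the same expected error on all of them. Taking $k=n/8$, it needs $q/\tau=2^{\Omega(n)}$ for constant advantage on this one distribution, which the tree-shaped network learns in polynomial time.

### 4.2 One Step Suffices for Product and Generative Distributions

Malach and Shalev-Shwartz (2019) verify their hypotheses for two families. In the first, the inputs are independent. In the second, *generative* family, the gates are AND, OR, NAND or NOR and the label is uniform. From the root down, each gate draws a uniform pattern consistent with its value. Theorem 1 cannot be strengthened to either family.

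**Proposition 5.** *For each of these two families, its members in $\mathcal P_n(\Delta,\epsilon)$ are learned with zero error by a $(1,\ O(n^2),\ \Omega(\epsilon\Delta^6/n))$-learner.*

## 5. Hard Distributions that Satisfy LCA

Our circuits use three gates: product (XOR), min (AND) and max (OR). Every node is then influencing, and every node equals $1$ on the all-ones input. The root is a product gate with children $L$ and $R$. Since $y=z_Lz_R$, we identify a law of $x$ with a law of $(x,y)$.

We first reduce Property 2 to linear equations. For a child $u$ of a gate $v$, put
$$\lambda_u=\operatorname{Cov}(z_u,z_v)/\operatorname{Var}(z_v).$$

**Lemma 6.** *Suppose that $\mathbb E[y]=0$, that $\gamma_v$ depends on both arguments, and that $\operatorname{Var}(z_v)>0$. If $c_u=\lambda_uc_v$ for both children $u$ of $v$, then Property 2 holds at $v$.*

Direct calculation gives
$$\lambda_u=\begin{cases}\Pr[z_u=-1]/\Pr[z_v=-1]&\text{if $v$ is a min gate,}\\ \Pr[z_u=1]/\Pr[z_v=1]&\text{if $v$ is a max gate,}\\ 1/6&\text{if $v$ is a product gate, and it and its children have mean $1/5$.}\end{cases}\tag{1}$$

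Next we show how to set the correlations $c_u$ without changing the coefficients $\lambda_u$. Call a product law $\mu=\mu_L\otimes\mu_R$ on the two halves of the input *neutral* if $z_L$ and $z_R$ are uniform, and each is independent of every single node strictly below it. Let $g$ be a linear combination of the functions $z_u-\mathbb E_\mu[z_u]$, over nodes of depth at least two, with $|g|\le1$. The *tilt* of $\mu$ by $g$ is $\mu^g=(1+yg)\mu$. Write $\delta$ for the point mass on the all-ones half-input.

**Lemma 7.** *Let $\mu$ be neutral, and let $u$ have depth at least two.*

*(a) A tilt $\mu^g$ is a probability distribution with marginals $\mu_L$ and $\mu_R$, and $\mathbb E_{\mu^g}[yz_u]=\mathbb E_\mu[gz_u]$.*

*(b) Let $\tilde\mu$ be a mixture of tilts of neutral laws, and let*
$$\mathcal D=\tfrac15\,(\mu_L\otimes\delta)+\tfrac15\,(\delta\otimes\mu_R)+\tfrac35\,\tilde\mu.\tag{2}$$
*Under $\mathcal D$ we have $\mathbb E[y]=0$, $c_L=c_R=\frac15$ and $c_u=\frac35\mathbb E_{\tilde\mu}[yz_u]$. Every pattern at the root has probability at least $\frac3{20}$.*

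At depth two or more, $\lambda_u$ depends only on the law of one half, so it can be computed before the tilts are chosen. Define *targets*
$$\kappa_L=\kappa_R=\tfrac15,\qquad \kappa_u=\lambda_u\,\kappa_{\mathrm{parent}(u)}.\tag{3}$$
In both constructions these $\lambda_u$ lie in $[\frac16,1]$, so $\kappa_u>6^{-d}>n^{-3}$. If the tilts achieve $c_u=\kappa_u$ everywhere, Property 1 holds with $\Delta=n^{-3}$. Property 2 then follows from Lemma 6, being trivial at the root.

### 5.1 Switch Circuits

A *switch* is a subcircuit of height two, of type A or type B:
$$f_A(a)=\min(\max(a_1,a_2),\max(a_3,a_4)),\qquad f_B(a)=\max(\min(a_1,a_2),\min(a_3,a_4)).$$
It has an output node, two middle nodes and four input nodes.

Let $m,M\ge2$ be powers of two. For $t\le r$, a *stage-$t$ block* is a balanced tree of product gates over $m$ switches. For $t=r+1$ it has $M$ switches. The inputs of a stage-$t$ switch are roots of stage-$(t-1)$ blocks, or leaves if $t=1$. The nodes $L$ and $R$ are roots of stage-$(r+1)$ blocks, so $n=8M(4m)^r$. The secret is $s=(s_1,\dots,s_{r+1})$, where $s_t$ lists the types of all stage-$t$ switches.

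We generate a law $\mu$ from the top down. The root is uniform. Each gate independently draws its pattern from its row of the following table, conditioned on the gate's value.

| Gate | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| product | 1/4 | 1/4 | 1/4 | 1/4 |
| type A, output (min) | 1/2 | 3/20 | 3/20 | 1/5 |
| type A, middle (max) | 7/20 | 3/20 | 3/20 | 7/20 |
| type B, output (max) | 1/6 | 1/6 | 1/6 | 1/2 |
| type B, middle (min) | 1/3 | 1/6 | 1/6 | 1/3 |

The rows are consistent. A middle node equals $1$ with probability $13/20$ in type A and $1/3$ in type B, and all other nodes are uniform. So each pattern has exactly the law in its row.

In (2), with $\tilde\mu$ a tilt of $\mu$, each half follows its $\mu$-marginal with probability $4/5$ and is all ones otherwise. The three probabilities above become $18/25$, $7/15$ and $3/5$. By (1), the children of non-root product gates have $\lambda_u=1/6$. From the output of a switch to one of its inputs, the coefficients multiply to
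$$\text{type A: }\ \frac{7/25}{2/5}\cdot\frac{3/5}{18/25}=\frac7{12},\qquad\quad \text{type B: }\ \frac{7/15}{3/5}\cdot\frac{2/5}{8/15}=\frac7{12}.\tag{4}$$
Therefore the target of every node, other than a middle node, depends only on its depth and not on $s$.

Delete the edges from product gates to their children, and call the remaining components *cells*. A cell is a single product gate or the seven nodes of a switch.

**Lemma 8.** *Under $\mu$, distinct cells are pairwise independent, and $\mu$ is neutral. If $M$ exceeds an absolute constant, there is a function $g=\sum_Kg_K$, summed over the cells of depth at least two, with the following properties.*

*(a) $g_K$ is a mean-zero function of the values in $K$. It is determined by the depth of $K$ and, for a switch, its type. For a single gate $u$ it is $\frac53\kappa_uz_u$.*

*(b) $\sum_K\|g_K\|_\infty\le\frac12$. The cells other than the single gates of the top stage contribute $O(1/M)$ to this sum.*

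*(c) The distribution $\mathcal D_s$ given by (2) with $\tilde\mu=\mu^g$ lies in $\mathcal P_n(n^{-3},\frac1{20})$.*

### 5.2 The Inner Product Circuit

For Theorem 4, let the bottom gates be min gates and all others be product gates. Split the input into consecutive quadruples $a=(a_1,a_2,a_3,a_4)$. The label is the product, over quadruples, of
$$f_0(a)=\min(a_1,a_2)\cdot\min(a_3,a_4).$$
Swapping the middle coordinates turns $f_0$ into $f_1(a)=f_0(a_1,a_3,a_2,a_4)$.

We use two laws on a quadruple.

- The law $\nu$ has mass $\frac14$ on `++++` and mass $\frac18$ on each of `++--`, `--++`, `+-+-`, `-+-+`, `+++-`, `-+++`. It is invariant under the swap, and $\mathbb E_\nu[f_0f_1]=0$.
- The law $\nu'$ is supported on $a_2=a_3$, where the swap does nothing. It has mass $\frac14$ on each of `++++`, `+++-`, `-+++`, and mass $\frac1{20}$ on each of the other five such strings.

Both laws are invariant under reversal. Under both, the two min gates are independent and uniform, and each of their patterns has probability at least $\frac1{10}$. In this construction we put $\mu=\nu^{\otimes n/4}$ and $\mu'=(\nu')^{\otimes n/4}$.

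**Lemma 9.** *There is an absolute constant $C$ with the following property. Let $\alpha\in(0,\frac12)$, $2\le J\le d-3$ and $3^J\ge C/\alpha$. Then $\mu$ and $\mu'$ are neutral, and there are $g,g'$ such that (2), with*
$$\tilde\mu=(1-\alpha)\,\mu^g+\alpha\,(\mu')^{g'},$$
*lies in $\mathcal P_n(n^{-3},\frac1{20})$. Here $g$ is a combination of the $z_u$ of depths $2,\dots,J$, with non-negative coefficients summing to at most one.*

Thus all correlations below depth $J$ are supplied by a small fraction of the examples, on which the swaps cannot be seen.

## 6. Discussion

Local correlation and conditional independence make a tree circuit easy to learn, but the information they supply may be available only in order, from the inputs up, and only to a learner that knows the tree. Theorems 1, 2 and 4 quantify both effects.

The lower bounds concern noisy gradients and statistical queries. They do not cover algorithms that read individual examples at unlimited precision. Theorem 1 limits the number of steps of end-to-end training, but does not say that such training fails. Our distributions are synthetic, use XOR gates, and have inverse-polynomial correlations. It remains open to find the tradeoff for circuits with only AND and OR gates, or for constant $\Delta$, and to decide whether unbalanced trees can force polynomially many steps.

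## Appendix A. Proof of Theorem 1

We use the distributions $\mathcal D_s$ of Section 5.1, with independent uniform switch types. The proof rests on two lemmas, in which $\rho\in(0,1)$ is an absolute constant.

**Lemma 10.** *For each $t\le r$ and each query $\phi$ there is a number $A_t(\phi)$, depending on $s$ only through $s_1,\dots,s_t$, such that for every value of the types outside stage $t$,*
$$\mathbb E_{s_t}\big|\mathbb E_{\mathcal D_s}[\phi]-A_t(\phi)\big|\le n\rho^{m/2}.$$

**Lemma 11.** *For every fixed $h:\{\pm1\}^n\to\{\pm1\}$ and all $s_1,\dots,s_r$,*
$$\mathbb E_{s_{r+1}}\big|\mathbb E_{\mathcal D_s}[yh]\big|=O(1/M).$$

We also use a standard coupling. In a *reference run*, the learner is given prescribed reference values in place of the true expectations. Noise is added to them only in the Gaussian case. The *discrepancy* of a query is the absolute difference between its reference value and its true expectation.

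**Lemma 12.** *Suppose the expected sum of the discrepancies in the reference run is at most $\eta$. Then a run with a permitted oracle can be coupled to coincide with it, except with probability $\eta/\tau$.*

*Proof.* The tolerance oracle returns the reference value whenever the discrepancy is at most $\tau$. For the Gaussian oracle, couple each pair of answers optimally, using that $N(a,\tau^2)$ and $N(b,\tau^2)$ have total variation distance at most $|a-b|/\tau$. In both cases, a query with discrepancy $e$ causes the first disagreement with probability at most $e/\tau$. Sum over the queries. ∎

**Proof of Theorem 1.** Use the reference values $A_t$ in step $t$. By induction, the queries of step $t$ in the reference run depend on $s$ only through $s_1,\dots,s_{t-1}$. Lemma 10 therefore bounds the expected sum of the discrepancies by $qn\rho^{m/2}$. The output of the reference run depends on $s$ only through $s_1,\dots,s_r$, so Lemma 11 applies to it. By Lemma 12,
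$$\alpha\le O(1/M)+qn\rho^{m/2}/\tau.$$
Fix an absolute constant $C_1\ge2$ such that $M\ge C_1/\alpha$ is large enough for Lemma 8 and makes the first term at most $\alpha/2$. For such $M$,
$$q/\tau\ge\frac{\alpha}{2n}\,\rho^{-m/2}.\tag{5}$$

It remains to choose $m$ and $M$. Let $M_1$ be the least power of two with $M_1\ge C_1/\alpha$, and put
$$X=\Big(\frac n{8M_1}\Big)^{1/r}\ge\frac{(\alpha n)^{1/r}}{16C_1}.$$
If $X\ge8$, let $m$ be the largest power of two with $4m\le X$. Then $m\ge2$ and $m>X/8$, and $M=n/(8(4m)^r)$ is a power of two with $M\ge M_1$. So (5) gives the theorem.

If $X<8$, then $(\alpha n)^{1/r}<128C_1$. For small enough $c$ the claimed bound is at most $1$, and it holds because $q/\tau\ge1$. ∎

We now prove Lemmas 10 and 11. Both use the fact that no fixed function correlates with a product of many unknown switches. Write $x^u$ for the leaves below a node $u$.

**Lemma 13.** *Let $u$ be the root of a subtree of product gates over $k\ge1$ switch outputs of one stage. Fix all types other than those of these $k$ switches. If $\psi(x^u)$ does not depend on the $k$ remaining types, then $|\mathbb E_\mu[z_u\psi]|$ is at most $\rho^k\|\psi\|_\infty$ on average over them.*

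*Proof.* Let $\nu_A$ and $\nu_B$ be the laws under $\mu$ of the four inputs of a switch of each type. Both have full support. Put $\bar\nu=(\nu_A+\nu_B)/2$. Define an operator $T$ from $L^2(\bar\nu)$ to $L^2$ of the uniform law on $\{A,B\}$ by $(TF)(\sigma)=\mathbb E_{\nu_\sigma}[f_\sigma F]$. By Cauchy–Schwarz,
$$\|TF\|^2=\tfrac12\sum_\sigma\big(\mathbb E_{\nu_\sigma}[f_\sigma F]\big)^2\le\tfrac12\sum_\sigma\mathbb E_{\nu_\sigma}[F^2]=\|F\|^2.$$
Equality requires $F$ to be a multiple of both $f_A$ and $f_B$. These agree on `++++` and differ on `++--`, so equality forces $F=0$. The spaces are finite-dimensional, so $\rho:=\|T\|<1$.

Under $\mu$ the $k$ switch outputs are independent and uniform. Given types $\sigma_1,\dots,\sigma_k$, the switch inputs thus have law $\bigotimes_i\nu_{\sigma_i}$. Let $F$ be the conditional expectation of $\psi$ given these inputs. It does not depend on $\sigma_1,\dots,\sigma_k$, and
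$$\mathbb E_\mu[z_u\psi]=(T^{\otimes k}F)(\sigma_1,\dots,\sigma_k).$$
The claim follows from $\|T^{\otimes k}\|=\rho^k$ and $\|F\|\le\|\psi\|_\infty$. ∎

**Proof of Lemma 10.** We treat the three components of (2) separately, starting with $\mu^g$.

Let $v_1,\dots,v_N$ be the roots of the stage-$t$ blocks, so $N\le n/8$. Let $\bar\mu_j$ be the law of $x^{v_j}$ under $\mu$, and write $z_j=z_{v_j}(x)$. Since $z_j$ is uniform, the law of $x^{v_j}$ given $z_j=b$ is $(1+bz_j)\bar\mu_j$. The product $\bar\mu=\bigotimes_j\bar\mu_j$ depends only on $s_1,\dots,s_t$.

Let $\xi$ be a sample from $\mu$ of the values of all nodes at or above the level of the $v_j$. Write $b_j$ for its value at $v_j$ and $y$ for its value at the root. The law of $\xi$ depends only on the stages above $t$.

The $v_j$ are product gates, so each cell lies either within $\xi$ or strictly below it. Accordingly, write $g=g^+(\xi)+g^-(x)$. By Lemma 8(a), $g^+$ depends only on the stages above $t$, and $g^-$ only on $s_1,\dots,s_t$. With $\xi$ and $x\sim\bar\mu$ drawn independently, and $W=1+yg^+(\xi)+yg^-(x)$, we have
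$$\mathbb E_{\mu^g}[\phi]=\mathbb E\Big[\phi(x,y)\,W\prod_{j=1}^N(1+b_jz_j)\Big].\tag{6}$$

Define the reference value by replacing the product in (6) with $1$. Every cell in $g^+$ is independent of the root, so $\mathbb E[g^+\mid y]=0$. The reference value is therefore $\mathbb E[\phi(x,y)(1+yg^-(x))]$, with $y$ uniform and independent of $x\sim\bar\mu$. It depends only on $s_1,\dots,s_t$, as required.

By telescoping, (6) differs from the reference value by
$$\sum_{j=1}^N\mathbb E\big[\phi\,W\,b_jz_j\,\Pi_j\big],\qquad \Pi_j=\prod_{i<j}(1+b_iz_i).$$
Fix $j$, and let $u,w$ be the children of $v_j$. Then $z_j=z_uz_w$, and each factor is a product of $m/2$ stage-$t$ switches. Under $\bar\mu$, the strings $x^u$, $x^w$ and the remaining leaves are mutually independent. Split $W=W'+W''$, where $W''$ is $y$ times the sum of $g_K$ over the cells in the subtree of $u$. By Lemma 8(b), $|W'|\le\frac32$ and $|W''|\le\frac12$.

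The contribution of $W'$ to the $j$-th term is $\mathbb E[z_u\psi(x^u)]$, where
$$\psi(x^u)=\mathbb E\big[\phi\,W'\,b_jz_w\,\Pi_j\ \big|\ x^u\big].$$
Neither this integrand nor the law of the variables integrated out involves the types in the subtree of $u$. Also $|\psi|\le\frac32$, because $\Pi_j$ is non-negative, has mean one, and is independent of $x^u$.

In the same way, the contribution of $W''$ is $\mathbb E[z_w\psi'(x^w)]$, where $|\psi'|\le\frac12$ and $\psi'$ does not involve the types in the subtree of $w$. By Lemma 13, the $j$-th term has expected absolute value at most $2\rho^{m/2}$. Summing over $j$ gives at most $n\rho^{m/2}$.

For the component $\mu_L\otimes\delta$, let $x_L$ be the left half of $x$. The expectation of $\phi$ is given by (6) with $W=1$ and with $\phi(x,y)$ replaced by $\phi((x_L,\mathbf 1),\xi_L)$, where $\xi_L$ is the value of $\xi$ at $L$. This value is uniform, so the same argument applies. The component $\delta\otimes\mu_R$ is symmetric. Let $A_t(\phi)$ be the weighted average of the three reference values. ∎

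**Proof of Lemma 11.** Under $\mu$, the subtrees of the $2M$ top-stage switches are independent. Suppose a node $u$ is the product of $k$ of these switches. Averaging $h$ over the leaves outside $x^u$ and applying Lemma 13 gives
$$\mathbb E_{s_{r+1}}|\mathbb E_\mu[z_uh]|\le\rho^k=O(1/k).$$
Applied with one half of the input fixed to ones, this bounds the contribution of the first two components of (2) by $\rho^M$.

For the third component, $\mathbb E_{\mu^g}[yh]=\mathbb E_\mu[yh]+\mathbb E_\mu[gh]$. The first term contributes at most $\rho^{2M}$. In $g$, the top-stage single gates of depth $j+1$ have total coefficient $\frac23\,3^{-j}$, and each is a product of $M/2^j$ switches. Together they contribute
$$\sum_{j\ge1}3^{-j}\,O(2^j/M)=O(1/M).$$
The rest of $g$ contributes $O(1/M)$ by Lemma 8(b). ∎

## Appendix B. Remaining Proofs of Section 4

**Proof of Theorem 2.** For a gate $v$ and a pattern $p$ of positive probability, put
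$$b_v(p)=\mathbb E\big[y\,\mathbf 1\{\text{the pattern at $v$ is }p\}\big].$$
The sign of this quantity drives the analysis of Malach and Shalev-Shwartz (2019). By Property 2,
$$b_v(p)=\Pr[\,p\mid z_v=\gamma_v(p)\,]\cdot\tfrac12\big(\mathbb E[y]+\gamma_v(p)c_v\big).$$
If $v$ is an influencing non-root gate, Properties 1 and 3 give $\operatorname{sign}(c_v)\gamma_v(p)b_v(p)\ge\epsilon\Delta/2$. At the root, $\gamma_v(p)b_v(p)=\Pr[p]\ge\epsilon$. If $v$ is non-influencing, then $z_v=1$ and $b_v(p)\ge0$.

Suppose we have functions that agree on the support with the children of $v$, each up to a fixed sign. Estimate $b_v(p)$ within $\epsilon\Delta/5$ for the four patterns of these functions. Set $\hat\gamma_v(p)=-1$ exactly when the estimate is below $-\epsilon\Delta/4$. The resulting function $\hat z_v$ agrees with $z_v$ on the support up to a fixed sign. At the root this sign is $+$.

We process $H=\lceil d/r\rceil$ levels in each step. For each gate $v$ in these levels, enumerate all choices for the fewer than $2^H$ unlearned gates below it, and submit the four queries for each choice. Then decode the levels from the bottom up. At each gate, use the answers belonging to the gates already decoded. The total number of queries is at most $4n\cdot16^{2^H}\le4n\,2^{8n^{1/r}}$. ∎

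**Proof of Theorem 4.** For the upper bound, run the learner of Theorem 2 one level at a time on each of the at most $(en/k)^k$ candidate sets of swaps. Each run uses fewer than $4n$ queries. Then query $yh(x)$ for each resulting $h$, and return the one with the largest answer. Some candidate has correlation $1$, so the chosen one has correlation at least $1-2\tau$, and error at most $\tau$.

For the lower bound, let $J\ge2$ be least with $3^J\ge C/\alpha$, so $2^J=O(1/\alpha)$. Let $k'$ be the largest power of two with $k'\le k$. For small enough $c$ we have $2^J\le k'\le n/8$, so Lemma 9 supplies a distribution $\mathcal D$.

Divide the quadruples into $k'$ consecutive groups of size $Q=n/(4k')\ge2$. A uniform secret $s\in[Q]^{k'}$ selects one quadruple in each group. Let $\pi_s$ swap the middle coordinates of the selected quadruples, and let $\mathcal D_s$ be the law of $(\pi_sx,y)$ for $(x,y)\sim\mathcal D$. This distribution belongs to $\mathcal P_n^k(n^{-3},\frac1{20})$.

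For a set $U$ of groups, let $\chi_U^s$ be the product over all quadruples in $U$, with a factor $f_1$ for each selected quadruple and $f_0$ for the others. If $s$ and $s'$ differ on $U$, then $\chi_U^s$ and $\chi_U^{s'}$ are orthogonal under $\mu$, because $\mathbb E_\nu[f_0f_1]=0$. By Bessel's inequality, whenever $|U|\ge k'/2^J$ and $\psi$ is fixed with $|\psi|\le1$,
$$\mathbb E_s\big|\mathbb E_\mu[\chi_U^s\psi]\big|\le Q^{-|U|/2}\le\eta:=Q^{-k'/2^{J+1}}.\tag{7}$$

Write a query as $\phi_0(x)+y\phi_1(x)$, with $|\phi_0|,|\phi_1|\le1$. Put $y^s=z_{\mathrm{root}}\circ\pi_s$ and $g^s=g\circ\pi_s$. Since $\mu$ is invariant under $\pi_s$, the expectation of the query under the swapped component $\mu^g$ is
$$\mathbb E_\mu[\phi_0]+\mathbb E_\mu[y^s\phi_1]+\mathbb E_\mu[y^sg^s\phi_0]+\mathbb E_\mu[g^s\phi_1].$$
Each of $y^s$, $y^sg^s$ and $g^s$ is a combination of functions covered by (7), with total coefficient at most one. So, on average over $s$, this expression is within $3\eta$ of $\mathbb E_\mu[\phi_0]$. Likewise, in each of the first two components of (2), the term containing $\phi_1$ has average absolute value at most $\eta$, and the term containing $\phi_0$ does not depend on $s$. The component $(\mu')^{g'}$ is unchanged by $\pi_s$.

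Let $\mathcal D_*$ be obtained from $\mathcal D$ by replacing $\mu^g$ with $\mu$, and replacing the label with an independent coin in every component except $(\mu')^{g'}$. It does not depend on $s$, and every fixed query satisfies
$$\mathbb E_s\big|\mathbb E_{\mathcal D_s}[\phi]-\mathbb E_{\mathcal D_*}[\phi]\big|\le3\eta.$$

Take reference values from $\mathcal D_*$. The reference run and its output $h$ are then independent of $s$, and $|\mathbb E_{\mathcal D_*}[yh]|\le\alpha$. Applying the last display to the queries and to $yh$, Lemma 12 gives
$$\alpha\le\tfrac12(\alpha+3\eta)+3q\eta/\tau.$$
Since $q/\tau\ge1$, it follows that $q/\tau\ge\alpha/(9\eta)$. Finally, $Q\ge n/(4k)\ge(n/k)^{1/3}$ and $k'/2^{J+1}=\Omega(\alpha k)$. ∎

**Proof of Proposition 5.** Query $y$ and all of $x_i$, $yx_i$ and $yx_ix_j$. We show by induction on the levels that these answers supply the estimates needed in the proof of Theorem 2.

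In both families, the leaves $x^u$ below a node $u$ are independent of all other leaves and of $y$, jointly, given $z_u$. Suppose $\hat z_u=\pm z_u$ has been reconstructed. We seek an affine function $\tilde z_u$ of one leaf of $x^u$ with $\mathbb E[\tilde z_u\mid z_u]=\hat z_u$. If $u$ is a leaf, or its reconstructed gate is constant, take $\tilde z_u=\hat z_u$.

Otherwise $u$ is an influencing gate, since the decoding rule makes every non-influencing gate constant. We claim that $u$ has an influencing leaf below it. Choose values on its level for which flipping $u$ flips the output, with all non-influencing nodes set to $1$. By Property 1, the influencing gates on this level are non-constant, so these values can be produced from the level below. Some child of $u$ can flip $u$, and that child is therefore influencing. Repeating this proves the claim.

For an influencing leaf $\ell$ below $u$, write $\mathbb E[x_\ell\mid\hat z_u]=\beta_0+\beta_1\hat z_u$. By conditional independence,
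$$\Delta<|\operatorname{Cov}(y,x_\ell)|=|\beta_1|\,|\operatorname{Cov}(y,\hat z_u)|\le|\beta_1|\sqrt{\operatorname{Var}(\hat z_u)}.$$
Both factors on the right are at most one. Hence $|\beta_1|>\Delta$, and both values of $\hat z_u$ have probability at least $\Delta^2/4$.

The learner can estimate $\beta_0$ and $\beta_1$ for every leaf below $u$. In the generative family they are determined exactly by the reconstructed gates, since changing the signs of nodes preserves uniform sampling of patterns. In the product family, the estimated means, clipped to $[-1,1]$, determine the input law within total variation distance $n\tau$. This determines $\beta_0$ and $\beta_1$ within $O(n\tau/\Delta^2)$. Choose the leaf $\ell$ with the largest estimated $|\beta_1|$. For the tolerance chosen below, its true coefficient satisfies $|\beta_1|\ge\Delta/2$. Put $\tilde z_u=(x_\ell-\beta_0)/\beta_1$.

For siblings $u$ and $w$, conditional independence gives
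$$\mathbb E\big[y\,\mathbf 1\{(\hat z_u,\hat z_w)=p\}\big]=\tfrac14\,\mathbb E\big[y(1+p_1\tilde z_u)(1+p_2\tilde z_w)\big].$$
The right side is a linear combination of the queried moments. Each $\tilde z$ is $O(1/\Delta)$ and is known within $O(n\tau/\Delta^4)$, so the right side is known within $O(n\tau/\Delta^5)$. This is at most $\epsilon\Delta/5$ when $\tau$ is a small constant times $\epsilon\Delta^6/n$. ∎

## Appendix C. Proofs of Section 5

**Proof of Lemma 6.** Let $u,w$ be the children of $v$. A Boolean function that depends on both of its arguments is not affine over the reals. Hence $1,z_u,z_w,z_v$ span all functions of the pattern. The variable
$$y-\frac{c_v}{\operatorname{Var}(z_v)}\big(z_v-\mathbb E[z_v]\big)$$
is orthogonal to $1$ and $z_v$, and by hypothesis to $z_u$ and $z_w$. Thus $\mathbb E[y\mid z_u,z_w]$ is a function of $z_v$. Since $y$ is binary, this is Property 2. ∎

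**Proof of Lemma 7.** Write $g=g_L+g_R$ according to the two halves. By neutrality, $\mathbb E_\mu[g_L\mid z_L]=\mathbb E_\mu[g_R\mid z_R]=0$. For any function $F$ of the left half,
$$\mathbb E_\mu[Fyg]=\mathbb E_\mu[Fz_Lg_L]\,\mathbb E_\mu[z_R]+\mathbb E_\mu[Fz_L]\,\mathbb E_\mu[z_Rg_R]=0.$$
So the non-negative measure $\mu^g$ has marginal $\mu_L$, and symmetrically $\mu_R$. Also $\mathbb E_\mu[yz_u]=0$, because the half not containing $u$ contributes an independent uniform sign. As $y^2=1$, we get $\mathbb E_{\mu^g}[yz_u]=\mathbb E_\mu[gz_u]$. This proves (a).

Since $\mathbb E_\mu[g\mid z_L,z_R]=0$, the root pattern is uniform under every tilt. This gives the bound $\frac3{20}$. The label is uniform in each component of (2), so $\mathbb E[y]=0$. Next, $c_L=\mathbb E_{\mathcal D}[z_R]=\frac15$, and likewise for $c_R$. Finally, under $\mu_L\otimes\delta$ we have $y=z_L$, and $z_u$ is either constant or independent of $z_L$. So this component contributes nothing to $c_u$, and neither does $\delta\otimes\mu_R$. ∎

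**Proof of Lemma 8.** Let $u$ be a child of a product gate $v$. Then $z_u$ is uniform whatever the value of $z_v$. So the subtree of $u$ is independent of the set of nodes that are not strictly below $v$. It is also independent of the subtree of its sibling, since the pattern at $v$ is uniform.

Given two distinct cells, let $u$ be the deeper of their top nodes, breaking ties arbitrarily. Its parent $v$ is a product gate. The other cell either has the sibling of $u$ as its top node, or has no node strictly below $v$. In both cases the cells are independent. The two halves are independent, and $L$ and $R$ are single-gate cells, so $\mu$ is neutral.

*(a)* Choose $g_K$ to be a linear combination of the centered values in $K$ with
$$\mathbb E_\mu[g_Kz_u]=\tfrac53\kappa_u\qquad\text{for all }u\in K.\tag{8}$$
For a single gate this is $\frac53\kappa_uz_u$.

For a switch, the constant function and the seven node values are linearly independent on $\{\pm1\}^4$. Indeed, the two middle nodes introduce the monomials $a_1a_2$ and $a_3a_4$, and the output has degree four. The law of the inputs has full support, so the covariance matrix is invertible and (8) has a unique solution. If $v$ is the output, this solution is $\kappa_v$ times a fixed function determined by the type. Hence $\|g_K\|_\infty=O(\kappa_v)$. By (4), $\kappa_v$ depends only on the depth.

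*(b)* Consider the sum of the targets on one level. It equals $\frac25$ at depth one. It is multiplied by $\frac13$ across a level of product gates, and by $\frac73$ across a layer of switches. The single gates of the top stage therefore contribute at most
$$\tfrac53\cdot\tfrac25\sum_{j\ge1}3^{-j}=\tfrac13.$$
At the top-stage switch outputs, the level sum is $\frac25\,3^{-\log M}\le1/M$. From one layer of switch outputs to the next it is multiplied by $\frac73\,3^{-\log m}\le\frac79$. The single gates between two such layers have total target at most $\frac76$ times the sum on the upper layer. So all remaining cells contribute $O(1/M)$, and the total is at most $\frac12$ for large $M$.

*(c)* Pairwise independence of the cells, equation (8) and Lemma 7 give $c_u=\kappa_u$ for every non-root node. Properties 1 and 2 follow as explained after (3). Every pattern at a non-root gate has probability at least $\frac45\cdot\frac3{20}>\frac1{20}$, and Lemma 7 covers the root. ∎

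**Proof of Lemma 9.** Here we take the cells to be the seven-node subtrees over the quadruples, together with the single gates above them. Under both $\mu$ and $\mu'$, the quadruples are independent and their outputs are uniform. The single gates are products over distinct sets of at least two such outputs. Hence distinct cells are pairwise independent, and both laws are neutral.

Under (2), each half is all ones with probability $\frac15$, and otherwise follows a mixture of the corresponding marginals of $\mu$ and $\mu'$. So every non-root gate has mean $\frac15$, and each of its patterns has probability at least $\frac45\cdot\frac1{10}>\frac1{20}$. Together with Lemma 7, this gives Property 3.

By (1), $\lambda_u=\frac16$ for every gate of depth at least two. For a leaf, $\lambda_u=\frac52\Pr[z_u=-1]\in[\frac25,1]$. By invariance under reversal, the leaves $a_2$ and $a_3$ of a quadruple have equal targets. Put
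$$g=\frac5{3(1-\alpha)}\sum_{2\le\operatorname{depth}(u)\le J}\kappa_uz_u.$$
The targets of the gates of depth $j$ sum to $\frac25\,3^{1-j}$, so the coefficients of $g$ sum to at most $1/(3(1-\alpha))\le1$.

For each cell $K$ strictly below depth $J$, choose a combination $g_K$ of centered values satisfying (8) under $\mu'$. For a single gate, take $\frac53\kappa_uz_u$. For a quadruple, the equations for $a_2$ and $a_3$ coincide. The constant function and the six distinct node values are linearly independent functions of $(a_1,a_2,a_4)$: the min gates introduce $a_1a_2$ and $a_2a_4$, and their product has degree three. Since $\nu'$ has full support on these three coordinates, a solution exists. Its supremum is at most an absolute constant times the target of the top node, which is the largest target in the cell.

Consequently $\sum_K\|g_K\|_\infty\le C3^{-J}\le\alpha$ for an absolute constant $C$, and $g'=\alpha^{-1}\sum_Kg_K$ satisfies $|g'|\le1$. By Lemma 7 and pairwise independence of the cells, every node of depth at least two has
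$$c_u=\tfrac35\big((1-\alpha)\,\mathbb E_\mu[gz_u]+\alpha\,\mathbb E_{\mu'}[g'z_u]\big)=\kappa_u.$$
Properties 1 and 2 follow as explained after (3). ∎
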